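# Distributed estimation of a small spiked eigenvalue with fewer samples than variables: the sharp one-round bit cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A small spiked eigenvalue can be estimated accurately from one number per machine when every machine has more observations than variables. We determine the communication cost when this condition fails. Each of $m$ machines holds $n\le p-2$ Gaussian observations. Their covariance matrix is the identity except for one eigenvalue $\alpha\in[a,2a]$, whose eigenvector is unknown. Each machine sends one message of $B$ bits, and shared randomness is allowed. As $a\to0$, one observation's worth of information about $\alpha$ costs $B_0=\frac12(p-n-1)\log_2(1/a)$ bits.

If $p/n\to y>1$, the minimax relative mean squared error corresponds to $\min(B/B_0,n)+o(n)$ observations per machine, however slowly $a$ tends to zero. If $n$ and $p$ are fixed and $B/B_0$ tends to a non-integer $\beta$, it corresponds to $\min(\lfloor\beta\rfloor,n)$ observations, so the optimal efficiency is a staircase. The lower bounds hold for every $m$, even if the server knows the eigenvector. They are attained when $m\to\infty$ after the other limits.

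## 1. Introduction

The smallest eigenvalue of a covariance matrix measures how nearly the variables satisfy a linear relation. Its sample version is strongly biased when the dimension $p$ is comparable to the sample size $n$. In the spiked population model [16], all but a few population eigenvalues equal one. If $p/n\to y<1$, a spike $\alpha<1-\sqrt y$ produces a sample eigenvalue to the left of the Marčenko–Pastur bulk. Baik and Silverstein [3] found its limit, and Bai and Yao [2] proved its asymptotic normality. If $n<p$, the smallest sample eigenvalue is zero for every $\alpha$.

For data stored on several machines, Fan et al. [9] studied averages of local eigenspaces. Yan and Hu [22] proposed a weighted average of bias-corrected local eigenvalues, for both large and small spikes. An online procedure for large spikes is given in [23]. With $m$ machines holding $n$ Gaussian observations each, Example 1 of [22] gives the asymptotic relative variance
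$$
\frac{2}{m\{n-p/(1-\alpha)^2\}}. \tag{1}
$$
For small $\alpha$, one number from each machine is therefore worth about $n-p$ observations. The result requires $n>p$, and (1) raises the question of what any procedure can achieve when $n-p$ is negative.

General bounds on the Fisher information of a quantized sample [4] do not answer this question. Applied to the score for $\alpha$, they also cover a machine that knows the eigenvector, and such a machine only needs to send one number. The closest lower bounds that we know come from numerical linear algebra. Dagan, Kur and Shamir [7] showed that finding an approximate common null vector needs $\Omega(p^2)$ bits of one-way communication. Andoni et al. [1] showed that sketching a positive semidefinite quadratic form to relative error $\varepsilon$ needs $\Omega(p/\varepsilon^2)$ bits in the worst case, which is a logarithmic factor below their upper bound. Lower bounds that grow with the numerical precision are known for streaming and distributed least squares [6, 10]. These results concern other tasks and do not identify leading constants.

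This paper treats the Gaussian model with a single spike $\alpha\in[a,2a]$, where $a\to0$, and one round of communication. We show that the price of one effective observation is
$$
B_0=\tfrac12(p-n-1)\log_2(1/a)\quad\text{bits}.
$$
When $p/n\to y>1$ and there are many machines, efficiency $\rho\in(0,1]$ costs $(\rho+o(1))nB_0$ bits per machine. So the single number in (1) must be replaced by order $p^2\log(1/a)$ bits. When $n\le p-2$ are fixed, only whole multiples of $B_0$ count. For instance, $1.99B_0$ bits are asymptotically no better than $1.01B_0$ bits.

Section 2 sets up the problem. Section 3 constructs the estimators, and Section 4 gives the matching lower bounds. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Problem setup

Machine $\ell\in\{1,\dots,m\}$ holds an $n\times p$ matrix $X^{(\ell)}$. All rows are independent with law $\mathcal N(0,\Sigma)$, where
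$$
\Sigma=I_p-(1-\alpha)vv^\top,\qquad |v|=1,\qquad \alpha\in[a,2a].
$$
The number $a<1/4$ is known, while $\alpha$ and $v$ are unknown. Throughout, we write
$$
k=p-n,\qquad q=k-1\ge1,\qquad L=\log(1/a),\qquad B_0=\tfrac q2\log_2(1/a).
$$

In a *one-round protocol*, machine $\ell$ sends a message $M_\ell$ with at most $2^B$ possible values. The message is a measurable function of $X^{(\ell)}$ and of shared randomness $\Omega$, which is independent of the data. The server computes $\hat\alpha$ from $(M_1,\dots,M_m,\Omega)$. Define
$$
\mathcal R=\inf_{\text{protocols}}\ \sup_{\alpha\in[a,2a],\,|v|=1}\mathbb E\Big(\frac{\hat\alpha}{\alpha}-1\Big)^2,
\qquad n_{\rm eff}=\frac{2}{m\mathcal R}.
$$

**Remark 1.** With all the data and with $v$ known, the sample variance along $v$ has relative mean squared error $2/(mn)$. Thus $n_{\rm eff}$ is the effective number of observations per machine, and $n_{\rm eff}/n$ is the efficiency.

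We consider two regimes.

**Assumption 1.** $n\to\infty$, $p/n\to y\in(1,\infty)$, $a\to0$, and $B/(nB_0)\to\rho\in[0,\infty)$.

**Assumption 2.** $n$ and $p\ge n+2$ are fixed, $a\to0$, and $B/B_0\to\beta\in[0,\infty)$.

Assumption 1 imposes no relation between $a$ and $p$.

## 3. Compressed estimators

Each machine first reduces its data to $r\le n$ observations lying in a subspace known to the server. Let $\mathcal E\subset\mathbb R^p$ be a uniformly random subspace of dimension $k+r$, drawn from $\Omega$ independently for each machine. Let $P$ be the projection onto $\mathcal E$.

The matrix $X(I-P)$ has rank at most $n-r$. As a function of this matrix, choose an $r\times n$ matrix $Q$ with orthonormal rows such that $QX(I-P)=0$. Put $Z=QX$.

**Lemma 1.** *Let $\xi=v^\top Pv$ and $\vartheta=\alpha+(1-\alpha)\xi$. Given $\mathcal E$, the rows of $Z$ are independent centred Gaussian vectors with covariance*
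$$
\Sigma_{\mathcal E}=P-(1-\alpha)\vartheta^{-1}Pvv^\top P\preceq\Sigma .
$$
*In particular, for $h\perp v$ and $\zeta=v^\top Ph$,*
$$
v^\top\Sigma_{\mathcal E}v=\frac{\alpha\xi}{\vartheta},\qquad
v^\top\Sigma_{\mathcal E}h=\frac{\alpha\zeta}{\vartheta},\qquad
h^\top\Sigma_{\mathcal E}h=h^\top Ph-\frac{(1-\alpha)\zeta^2}{\vartheta}. \tag{2}
$$

Only the row space of $Z$, which has $rk$ free parameters, needs to be sent with precision $\sqrt a$. Accordingly, put $\eta=1/L$ and
$$
\hat Z=Z+\eta r^{-1/2}\,\Xi Z+\eta\sqrt a\,\Xi'P, \tag{3}
$$
where $\Xi$ and $\Xi'$ are independent standard Gaussian matrices of sizes $r\times r$ and $r\times p$. Define
$$
\psi(\alpha)=(1+\eta^2)\,\mathbb E(\alpha\xi/\vartheta)+\eta^2a(k+r)/p .
$$
This function is known, because $\xi$ has a beta law that does not depend on $v$.

**Algorithm 1.**

1. Each machine computes $Z$. It draws $\hat Z$ by rejection sampling from a shared list of proposals and sends the accepted index.
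2. The server splits the machines into groups of sizes $m_0$, $m_0$ and $m-2m_0$, where $m_0=\lceil m^{2/3}\rceil$. Let $\bar S_g$ be the average of $\hat Z^\top\hat Z/r$ over group $g$.
3. For $g=1,2$, let $\hat v_g$ be an eigenvector for the smallest eigenvalue of $\bar S_g$. Compute $T=\hat v_1^\top\bar S_3\hat v_2/\hat v_1^\top\hat v_2$.
4. Project $T$ onto $[\psi(a),\psi(2a)]$ and apply $\psi^{-1}$. If any step fails, output $a$.

Sending a sample by rejection is a standard device [13]. The use of independent eigenvector estimates to remove bias follows [18].

**Theorem 1.** *Let Assumption 1 hold with $\rho>0$. There are constants $m_*$ and $C$, depending only on $y$ and $\rho$, such that for every fixed $m\ge m_*$,*
$$
\liminf\ n_{\rm eff}/n\ \ge\ (1-Cm^{-1/3})\min(\rho,1).
$$

In fixed dimension, the difference between $k$ and $q=k-1$ matters. Once the server has located $v$, it can predict one coordinate of each row, so that coordinate can be sent modulo a small number. This combines coding with side information [24] with the idea of assigning different digits to different machines [21].

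**Theorem 2.** *Let Assumption 2 hold, and let $r\in\{1,\dots,n\}$ satisfy $r<\beta$. For every sufficiently large fixed $m$,*
$$
\liminf\ n_{\rm eff}\ \ge\ r-(p-1)/m .
$$

## 4. Statistical error analysis

Let $\Pi_a$ be the prior under which $v$ is uniform and, independently, $\theta=\log\alpha$ has density
$$
\lambda(\theta)=\frac{2}{\log2}\sin^2\frac{\pi(\theta-\log a)}{\log 2},\qquad \log a\le\theta\le\log 2a .
$$
The score of one machine for $\theta$ is $s=(|Xv|^2/\alpha-n)/2$. Put
$$
\mathcal I=\sup_M\ \mathbb E\big\{\mathbb E(s\mid M,\alpha,v)^2\big\},
$$
where $(\alpha,v)\sim\Pi_a$ and $M$ ranges over functions of $X$ with at most $2^B$ values. The next statement is a form of the van Trees inequality [11].

**Proposition 1.** *For every $m$, we have $n_{\rm eff}\le2\mathcal I+168/m$. This remains true if the server is told $v$.*

To bound $\mathcal I$, we first compare information about the size of a Gaussian residual with information about its value.

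**Lemma 2.** *Let $R\in\mathbb R^n$ and $\mathcal S$ be random, and let $N\sim\mathcal N(0,I_n)$ be independent of $(R,\mathcal S)$. Put $j(t)=\mathbb E|\mathbb E(N\mid\mathcal S,R+\sqrt tN)|^2$. Then*
$$
\mathbb E\Big\{\mathbb E\Big(\frac{|N|^2-n}{2}\,\Big|\,\mathcal S,R+N\Big)^2\Big\}\le\int_0^1t\,j(t)\,dt .
$$

This is a time-weighted form of the thermodynamic uncertainty relation [19, 20] for the heat flow. Its proof uses the martingale argument behind Bismut-type formulas [8]. Equality holds when $R$ is known, which allows us to obtain sharp constants.

**Theorem 3 (Linear law).** *Under Assumption 1, $2\mathcal I\le\min(B/B_0,n)+o(n)$.*

The idea is as follows. Suppose that the server knows $Xu_0$ exactly. Learning $X(u_0+\tau u_1)$ with precision $\sqrt a$ then amounts to learning $Xu_1$ with precision $\sqrt a/\tau$. A message that is useful for a typical eigenvector must be useful for every $\tau$. It must therefore describe every digit of $Xu_1$ down to $\sqrt a$, and it must do so for $q$ directions $u_1$. A related use of many scales appears in the augmented indexing reductions of [6]. Here a conjugate prior makes all the queries have the same joint law with the data.

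Theorem 3 allows a message to be partly informative about many residual directions. The next lemma shows that in fixed dimension this cannot earn the fractional part of $\beta$.

**Lemma 3.** *Fix integers $n,q\ge1$ and $r\ge0$, and a number $\beta<r+1$. Let $(A,D,z)$ have a fixed absolutely continuous law on $\mathbb R^{n\times n}\times\mathbb R^{n\times(q+1)}\times\mathbb R^{q+1}$, and let $N\sim\mathcal N(0,I_n)$ be independent of it. If $M=M_\delta(A,D)$ takes at most $\delta^{-\beta q}$ values, then*
$$
\limsup_{\delta\to0}\ \mathbb E\,|\mathbb E(N\mid M,A,z,Dz+\delta N)|^2\le r .
$$

The proof works one digit at a time, in the spirit of local entropy averages [14]. Its invariance step is suggested by the theory of stationary flat processes [17].

**Theorem 4 (Staircase).** *Under Assumption 2, $\limsup2\mathcal I\le\min(\lfloor\beta\rfloor,n)$.*

Proposition 1 and Theorems 1–4 together give the main result.

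**Theorem 5.** *Under Assumption 1,*
$$
\lim_{m\to\infty}\liminf\frac{n_{\rm eff}}n=\lim_{m\to\infty}\limsup\frac{n_{\rm eff}}n=\min(\rho,1).
$$
*Under Assumption 2 with $\beta\notin\{1,\dots,n\}$,*
$$
\lim_{m\to\infty}\liminf n_{\rm eff}=\lim_{m\to\infty}\limsup n_{\rm eff}=\min(\lfloor\beta\rfloor,n).
$$

**Example 1.** If $p=n/2$ and $\alpha$ is small, (1) gives efficiency close to $1/2$ from one number per machine. If $p=2n$, the same efficiency costs $(1+o(1))\,p^2\log_2(1/a)/16$ bits per machine. Every budget of order $p^2$ has limiting efficiency zero.

**Example 2.** Let $p=4$, $n=2$ and $B\sim b\log_2(1/a)$. The limiting value of $n_{\rm eff}$ is $0$ for $b<1/2$, is $1$ for $1/2<b<1$, and is $2$ for $b>1$. Equal budgets with $b=0.4$ give efficiency zero. Giving the same total budget to half of the machines yields efficiency $1/4$.

**Remark 2.** If sample sizes and budgets differ across machines, the proof of Proposition 1 gives $\mathcal R\ge(84+\sum_\ell\mathcal I_\ell)^{-1}$. Theorems 3 and 4 can then be applied to each machine.

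## 5. Discussion

For a Gaussian spike tending to zero, the condition $n>p$ in [22] reflects a limit on all one-round procedures. When $p/n\to y>1$, no short summary retains a positive fraction of the information. Full efficiency costs a fraction $1-1/y$ of the bits needed to send the raw data with precision $\sqrt a$.

The lower bounds carry over to any larger model that contains ours. The upper bounds use Gaussian data, a single spike, shared randomness and the known range $[a,2a]$. The rejection step in Algorithm 1 is not computationally efficient. We have not determined the exact risk for a fixed number of machines, for a spike bounded away from zero, or at the jumps $\beta\in\{1,\dots,n\}$. Protocols with feedback are not covered.

## Appendix

The constants $c,C>0$ may change from line to line. Under Assumption 1 they depend only on $y$ and $\rho$. We write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information, both in nats. We use concentration on the sphere and the following standard facts [5, 12, 15].

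- The singular values of an $i\times j$ standard Gaussian matrix, $i\le j$, lie within $\sqrt i+t$ of $\sqrt j$ with probability at least $1-2e^{-t^2/2}$.
- A standard Wishart matrix $W$ of order $i$ with $j>i+1$ degrees of freedom has $\mathbb E\operatorname{tr}W^{-1}=i/(j-i-1)$.
- A $j\times j$ standard Gaussian matrix $G$ has $\mathbb E\log\det(GG^\top)=\sum_{i\le j}\mathbb E\log\chi_i^2\ge j\log j-Cj$.
- (de Bruijn's identity.) In the setting of Lemma 2, if $\mathbb E|R|^2<\infty$, then $\frac{d}{dt}\mathsf h(R+\sqrt tN\mid\mathcal S)=j(t)/(2t)$.

### Proof of Lemma 1

Gaussian regression gives $X=X(I-P)F+Y$, where $F$ is deterministic given $\mathcal E$ and $Y$ is independent of $X(I-P)$. The rows of $Y$ are independent, and their covariance is the conditional covariance of a row of $X$. This covariance is at most $\Sigma$. On $\mathcal E$ it equals the inverse of $P\Sigma^{-1}P=P+(1/\alpha-1)Pvv^\top P$, which is $\Sigma_{\mathcal E}$. Finally, $Z=QY$, and $Q$ is independent of $Y$ and has orthonormal rows. ∎

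### Proof of Theorem 1

Let $\rho_*=\min(\rho,1)$, fix $\rho'\in[\rho_*/2,\rho_*)$, and take $r=\lfloor\rho'n\rfloor$. All estimates are uniform in $(\alpha,v)$.

*Step 1: communication.* The matrix $\Sigma_{\mathcal E}$ has $k+r-1$ unit eigenvalues. So, with probability at least $1-e^{-cp}$, the $r$ nonzero eigenvalues of $Z^\top Z/r$ lie in $[c,C]$. Off this event the machine reports failure.

Given $(\mathcal E,Z)$, the rows of (3) are independent Gaussian vectors in $\mathcal E$. They are centred at the rows of $Z$ and have covariance $\eta^2(Z^\top Z/r+aP)$. On the event above, this covariance is eventually at most $P$, and its determinant on $\mathcal E$ is at least $\eta^{2(k+r)}c^ra^k$.

Take proposals with independent $\mathcal N(0,2P)$ rows. Since $-|x-z|^2/2+|x|^2/4\le|z|^2/2$, the ratio of the target density to the proposal density is at most
$$
\Theta=(C/\eta)^{rp}a^{-rk/2},\qquad \log\Theta=\tfrac12rkL+O(p^2\log L).
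$$
As $\rho'<\rho$, eventually $2^B-1\ge p\Theta$. Rejection sampling with $2^B-1$ proposals then fails with probability at most $e^{-p}$. Otherwise it returns an exact sample.

The loss is at most one and $m$ is fixed. Events of probability $O(e^{-cp})$ therefore contribute $o(1/p)$ to the risk. We may thus assume that the server has independent exact copies of $\hat S=\hat Z^\top\hat Z/r$.

*Step 2: moments.* The law of $\hat S$ is invariant under orthogonal maps fixing $v$. Hence
$$
\mathbb E\hat S=\psi(\alpha)vv^\top+\chi(I-vv^\top),\qquad 0\le\chi\le C .
$$
Also, $\psi'(\alpha)=(1+\eta^2)\mathbb E(\xi/\vartheta)^2\to1$.

Fix a vector $u$ and put $\varsigma=u^\top\Sigma u\ge a|u|^2$. We split the variance of $u^\top\hat Su$ into three parts.

- Given $(\mathcal E,Z)$, the vector $\hat Zu$ is Gaussian with mean $Zu$ and covariance $\eta^2(|Zu|^2/r+a|Pu|^2)I_r$. This contributes at most $C\eta^2\varsigma^2/r$.
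- The conditional mean of $u^\top\hat Su$ is $(1+\eta^2)|Zu|^2/r+\eta^2a|Pu|^2$. Its variance given $\mathcal E$ is at most $2(1+\eta^2)^2\varsigma^2/r$.
- The remaining part is the variance of $(1+\eta^2)u^\top\Sigma_{\mathcal E}u+\eta^2a|Pu|^2$. The entries of $P$ fluctuate by $O(p^{-1/2})$ in every fixed moment, and $1/\vartheta\le1/\xi$ has bounded moments. By (2), this part is at most $C\varsigma^2/p$. For $u=v$ it is $o(\alpha^2/p)$, because $\alpha\xi/\vartheta=\alpha(1-\alpha/\vartheta)/(1-\alpha)$.

Together with polarization, this gives
$$
r\operatorname{Var}(v^\top\hat Sv)\le(2+o(1))\alpha^2,\qquad
r\operatorname{Var}(u^\top\hat Su')\le C(u^\top\Sigma u)(u'^\top\Sigma u'). \tag{4}
$$

*Step 3: the two eigenvectors.* For $g=1,2$, let $\mathcal A_g$ be the event that
$$
\|\bar S_g\|\le C,\qquad v^\top\bar S_gv\le Ca,\qquad h^\top\bar S_gh\ge c|h|^2\ \text{ for all }h\perp v .
$$
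The first two conditions fail with probability $O(e^{-cp})$.

For the third, fix a unit vector $h\perp v$. By (2), (3) and concentration, $\mathbb P(h^\top\hat Sh<c_0)\le e^{-c_1p}$ for some constants $c_0,c_1>0$. Hence $\mathbb P(h^\top\bar S_gh<c_0/2)\le2^{m_0}e^{-c_1pm_0/2}$. A union bound over a net of constant mesh and size $e^{Cp}$ gives $\mathbb P(\mathcal A_g^c)=O(e^{-cp})$ for $m\ge m_*$.

On $\mathcal A_g$, for small $a$, we can scale $\hat v_g$ as $v+h_g$ with $h_g\perp v$. Projecting the eigenvalue equation onto $v^\perp$ gives
$$
|h_g|\le C|(I-vv^\top)\bar S_gv|\le C\sqrt a .
$$
Put $h_g=0$ off $\mathcal A_g$. Summing (4) over a basis of $v^\perp$ yields $\mathbb E|h_g|^2\le Ca/m_0$. The vectors $h_1,h_2$ are independent and isotropic in $v^\perp$, so
$$
\mathbb E(h_1^\top h_2)^2\le Ca^2/(m_0^2p).
$$

*Step 4: risk.* On $\mathcal A_1\cap\mathcal A_2$, the statistic $T$ equals
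$$
T'=\frac{(v+h_1)^\top\bar S_3(v+h_2)}{1+h_1^\top h_2}.
$$
Given $h_1,h_2$, its mean is $\psi(\alpha)+O(|h_1^\top h_2|)$. By (4), its conditional standard deviation is at most
$$
(1+o(1))\,\frac{\sqrt2\,\alpha+C\sqrt a\,(|h_1|+|h_2|)}{\sqrt{(m-2m_0)r}} .
$$
Therefore
$$
\mathbb E(T'-\psi(\alpha))^2\le\frac{2\alpha^2}{mr}\big(1+Cm^{-1/3}+o(1)\big).
$$
Since $\psi'\to1$, the same bound holds for $\mathbb E(\hat\alpha-\alpha)^2$. Letting $\rho'\uparrow\rho_*$ completes the proof. ∎

### Proof of Theorem 2

Let $\delta=\sqrt a$ and $\epsilon=\delta^{1/J}$, where $J$ is a large fixed integer. Give each $\mathcal E$ a shared uniformly random orthonormal basis. In this basis write $Z=H[I_r,\,b,\,t]$, where $H\in\mathbb R^{r\times r}$, $b\in\mathbb R^{r\times q}$ and $t\in\mathbb R^r$. By Lemma 1, $H$, $H^{-1}$, $b$ and $t$ are $O_P(1)$.

*Messages.* By *block $i$* we mean $t$ modulo $\epsilon^{i-2}$, rounded with precision $\epsilon^i$. Every machine clips the entries of $H$ and $b$ to $[-1/\epsilon,1/\epsilon]$. It sends $H$ with precision $\epsilon$, $b$ with precision $\epsilon\delta$, and block $J+1$. For each $i\le J$, a separate group of $p$ machines also sends block $i$. This requires $m\ge Jp$. Each message has at most
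$$
\{rq(J+2)+2r^2+4r\}\log_2(1/\epsilon)+O(1)
$$
bits. Since $r<\beta$, this is eventually less than $B$ if $J$ is large enough.

*Decoding.* Let $(v',v'',v''')\in\mathbb R^r\times\mathbb R^q\times\mathbb R$ be the coordinates of $Pv$. Since $Zv=O_P(\delta)$ and $1/v'''=O_P(1)$,
$$
t=-(v'+bv'')/v'''+O_P(\delta). \tag{5}
$$
Suppose that the server can predict every $t$ within $O_P(\epsilon^{i-1})$. For $i=1$, the prediction $0$ suffices. With probability tending to one, block $i$ then determines $t$ within $O(\epsilon^i)$.

For $i\le J$, the server now knows the rows $[I_r,b,t]$ of group $i$ within $O_P(\epsilon^i)$. As vectors in $\mathbb R^p$, these rows are orthogonal to $v$ up to $O_P(\delta)$. In the limit they span $v^\perp$ almost surely, because the machines are independent and their limiting laws are rotation invariant in $v^\perp$. Their least right singular vector is therefore $\pm v+O_P(\epsilon^i)$. By (5), this supplies the prediction for the next step.

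After step $J+1$, the server has a matrix $(I+o_P(1))Z+o_P(\delta)$ for every machine. Stack these into an $mr\times p$ matrix $\mathbf Z$. By (2), the pair $(\mathbf Zv/\sqrt\alpha,\ \mathbf Z|_{v^\perp})$ converges in law to $(g,Y)$. Here $g\sim\mathcal N(0,I_{mr})$ is independent of $Y$, and $Y$ has rank $p-1$. It follows that
$$
s_{\min}(\mathbf Z)^2/\alpha\ \Longrightarrow\ \min_h|g+Yh|^2\sim\chi^2_\nu,\qquad \nu=mr-p+1 .
$$
Let $\hat\alpha$ be the projection of $s_{\min}(\mathbf Z)^2/\nu$ onto $[a,2a]$. Its loss is bounded, so its limiting risk is at most $2/\nu$. The risk does not depend on $v$, and the argument applies along any sequence $\alpha\in[a,2a]$. Hence $\limsup\mathcal R\le2/\nu$. ∎

### Proof of Proposition 1

We may assume that $\hat\alpha\in[a,2a]$, and we allow it to depend on $v$. Let
$$
S=\lambda'(\theta)/\lambda(\theta)+\sum_\ell\mathbb E(s_\ell\mid M_\ell,\alpha,v,\Omega).
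$$
Given $(\alpha,v,\Omega)$, the terms of the sum are independent and centred. Thus $\mathbb ES=0$ and
$$
\mathbb ES^2\le4\pi^2/(\log2)^2+m\mathcal I\le83+m\mathcal I .
$$
Integration by parts in $\theta$ gives $\mathbb E\{(\hat\alpha/\alpha-1)S\}=\mathbb E(\hat\alpha/\alpha)$. Equivalently, $\mathbb E\{(\hat\alpha/\alpha-1)(S-1)\}=1$. The Cauchy–Schwarz inequality yields $\mathcal R\ge(84+m\mathcal I)^{-1}$. ∎

### Proof of Lemma 2

Let $W$ be a Brownian motion independent of $(R,\mathcal S)$, and put $Y_t=R+W_t$. For a bounded measurable function $g(\mathcal S,\cdot)$, let $g_t$ be its convolution with $\mathcal N(0,(1-t)I)$ in the second argument. Itô's formula gives
$$
g(\mathcal S,Y_1)=g_0(\mathcal S,R)+\int_0^1\nabla g_t(\mathcal S,Y_t)^\top dW_t,\qquad
\frac{|W_1|^2-n}2=\int_0^1W_t^\top dW_t .
$$
By the Itô isometry and Cauchy–Schwarz,
$$
\mathbb E\Big\{g\,\frac{|W_1|^2-n}2\Big\}
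=\int_0^1\mathbb E\{\nabla g_t^\top\,\mathbb E(W_t\mid\mathcal S,Y_t)\}\,dt
\le\|g\|_2\Big(\int_0^1tj(t)\,dt\Big)^{1/2}.
$$
Now take the supremum over $g$ with $\|g\|_2\le1$. ∎

### Proof of Theorem 3

*Step 1: a conjugate prior.* Put $w=(1/\alpha-1)^{1/2}v$, so that $\Sigma^{-1}=I+ww^\top$. For $\kappa>0$, consider the prior
$$
\pi_\kappa(w)\propto(1+|w|^2)^{-n/2}e^{-\kappa|w|^2/2}.
$$
Under $\pi_\kappa$, the direction $v$ is uniform and independent of $x=a|w|^2$. The density of $x$ is proportional to
$$
x^{-1}\exp\{pG(x)-\kappa x/(2a)\},\qquad G(x)=\tfrac12\log x-\tfrac n{2p}\log(a+x).
$$
For $x_0\in[1/4,1]$, choose $\kappa=2apG'(x_0)$. Then $cap\le\kappa\le Cap$.

We have $G''(x)\le-c/x^2$, and $G'''$ is bounded on compact subsets of $(0,\infty)$, uniformly in $a$. Laplace's method shows that the law of $x$ is within $o(1)$ of $\mathcal N(x_0,1/(p|G''(x_0)|))$ in total variation, uniformly in $x_0$.

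Under $\Pi_a$, the variable $x=a/\alpha-a$ lies in $[1/4,1]$, and its density is a translate of a fixed continuous function. Drawing $x_0$ from this density therefore gives a mixture of the $\pi_\kappa$ within $o(1)$ of $\Pi_a$ in total variation. For each $w$, the information in $M$ is at most $n/2$. It thus suffices to prove that
$$
2\,\mathbb E\{\mathbb E(s\mid M,w)^2\}\le\min(B/B_0,n)+o(n) \tag{6}
$$
under $\pi_\kappa$, uniformly in $M$ and in $cap\le\kappa\le Cap$.

Write $X=[A,D]$ with $A\in\mathbb R^{n\times n}$, and $w=(\gamma,z)$ with $z\in\mathbb R^k$. The joint density of $(X,w)$ is proportional to
$$
\exp\{-\tfrac12\|X\|_F^2-\tfrac12|A\gamma+Dz|^2-\tfrac\kappa2|w|^2\}. \tag{7}
$$
By monotone likelihood ratios, $\kappa|w|^2$ lies stochastically between $\chi_k^2$ and $\chi_p^2$. Since $v$ is uniform and $\Sigma\preceq I$, we obtain
$$
\mathbb E|w|^2\le C/a,\qquad\mathbb E|z|^{-2}\le Ca,\qquad\mathbb E|Dz|^2\le Cn/a. \tag{8}
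$$

*Step 2: reduction to a Gaussian channel.* Put $R=Dz$ and $\Gamma=AA^\top(\kappa I+AA^\top)^{-1}$. By (7), the law of $A\gamma$ given $(X,z)$ is $\mathcal N(-\Gamma R,\Gamma)$. We may therefore write
$$
A\gamma=-\Gamma(R+N)+(\Gamma-\Gamma^2)^{1/2}N', \tag{9}
$$
where $N,N'$ are independent standard Gaussian vectors, independent of $(X,z)$. We claim that $s'=(|N|^2-n)/2$ satisfies $\mathbb E(s-s')^2=o(n)$.

Let $\sigma^2=|z|^2/(1+|z|^2)$ and $e=(R+\sigma^2A\gamma)/\sigma$. By (7), $e$ is standard Gaussian and independent of $(A,w)$. Moreover, $Xw=(1-\sigma^2)A\gamma+\sigma e$. We use two pairs of jointly Gaussian standard vectors.

- Given $w$, the vectors $Xv/\sqrt\alpha=Xw/\sqrt{1-\alpha}$ and $e$ have cross-covariance $\sigma(1-\alpha)^{-1/2}I$.
- Given $(A,z)$, the vectors $e$ and $N$ have cross-covariance $-\sigma\Gamma$.

For such a pair $(\xi_1,\xi_2)$ with cross-covariance $F$, we have $\mathbb E(|\xi_1|^2-|\xi_2|^2)^2/4=n-\|F\|_F^2$. Applying this twice gives
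$$
\mathbb E(s-s')^2\le4n\,\mathbb E(1-\sigma^2)+4\,\mathbb E\operatorname{tr}(I-\Gamma).
$$
The first term is $O(na)$ by (8).

Given $w$, the covariance of a row of $A$ has $n-1$ unit eigenvalues and one eigenvalue in $[\alpha,1]$. So $AA^\top$ dominates a standard Wishart matrix with $n-1$ degrees of freedom. Delete $i=\lceil n\sqrt a\rceil+2$ of its rows and columns. By interlacing,
$$
\mathbb E\operatorname{tr}(I-\Gamma)=\kappa\,\mathbb E\operatorname{tr}(\kappa I+AA^\top)^{-1}\le i+\frac{\kappa n}{i-2}=o(n).
$$
This proves the claim.

By (9), $(M,w)$ is a function of $(M,A,z,R+N,N')$, and $N'$ is independent of $(X,z,N)$. Lemma 2 with $\mathcal S=(M,A,z)$ now gives
$$
\|\mathbb E(s\mid M,w)\|_2\le\Big(\int_0^1tj(t)\,dt\Big)^{1/2}+o(\sqrt n),
$$
where $j(t)=\mathbb E|\mathbb E(N\mid M,A,z,Dz+\sqrt tN)|^2\le n$. Thus (6) will follow from
$$
j(t)\le B/B_0+C(n/L+1),\qquad0<t\le1. \tag{10}
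$$

*Step 3: every scale is informative.* By (7), the law of $z$ given $X$ is $\mathcal N(0,V)$, where $V$ is the lower right $k\times k$ block of $(\kappa I+X^\top X)^{-1}$. Given $X$, draw $u_0,\dots,u_q$ independently from this law, and independently of $N$. Put
$$
\mathcal S^*=(M,A,u_0,Du_0,u_1),\qquad j^*(t)=\mathbb E|\mathbb E(N\mid\mathcal S^*,Du_1+\sqrt tN)|^2 .
$$
For $t\le1\le t'$, let $\tau=\sqrt{t/t'}$ and $\tilde z=\sqrt{1-\tau^2}\,u_0+\tau u_1$. Then $(X,\tilde z)$ has the law of $(X,z)$, and
$$
D\tilde z+\sqrt tN=\sqrt{1-\tau^2}\,Du_0+\tau(Du_1+\sqrt{t'}N).
$$
Jensen's inequality gives $j(t)\le j^*(t')$. Integrate this against $dt'/(2t')$ over $[1,1/a]$. By de Bruijn's identity, (8) and the Gaussian bound on entropy,
$$
\tfrac L2\,j(t)\le\mathsf h(Du_1+a^{-1/2}N\mid\mathcal S^*)-\mathsf h(Du_1+N\mid\mathcal S^*)
\le\tfrac{nL}2+Cn-\mathsf h(Du_1\mid\mathcal S^*). \tag{11}
$$

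*Step 4: the message is shared among $q$ directions.* We have $\kappa V\preceq I$. By the Schur complement formula,
$$
\det(\kappa V)=\frac{\det(\kappa I+AA^\top)}{\det(\kappa I+XX^\top)} .
$$
Jensen's inequality gives $\mathbb E\log\det(\kappa I+XX^\top)\le n\log(\kappa+p)$. Also, $\mathbb E\log\det(AA^\top)\ge\mathbb E\log\alpha+n\log n-Cn$, and $\mathbb E\log\alpha\ge-L-C$ by (8). Hence
$$
\Delta:=-\mathbb E\log\det(\kappa V)\le Cn+L .
$$

Let $U=[u_0,\dots,u_q]\in\mathbb R^{k\times k}$. We have the four bounds
$$
\begin{aligned}
\mathsf h(D\mid A)&\ge\mathsf h(D\mid A,w)=\tfrac{nk}2\log(2\pi \mathrm e)-\tfrac n2\mathbb E\log(1+|z|^2)\ge-CnL,\\
\mathsf I(D;U\mid A)&\le k\,\mathbb E\,\mathrm{KL}\{\mathcal N(0,V)\,\|\,\mathcal N(0,I/\kappa)\}\le k\Delta/2,\\
\mathsf I(D;M\mid A,U)&\le B\log2,\\
\mathbb E\log|\det U|&\ge\tfrac k2\log(k/\kappa)-\Delta/2-Ck\ge kL/2-C(n+L).
\end{aligned}
$$
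Multiplying $D$ by $U$ adds $n\,\mathbb E\log|\det U|$ to its conditional entropy. Therefore
$$
\mathsf h(DU\mid A,U,M)\ge nkL/2-B\log2-Cn(n+L).
$$
On the other hand, the chain rule, the exchangeability of $u_1,\dots,u_q$ and (8) give
$$
\mathsf h(DU\mid A,U,M)\le\mathsf h(Du_0)+q\,\mathsf h(Du_1\mid\mathcal S^*)\le nL/2+Cn+q\,\mathsf h(Du_1\mid\mathcal S^*).
$$
Since $q=k-1\ge cn$, it follows that
$$
\mathsf h(Du_1\mid\mathcal S^*)\ge nL/2-(B\log2)/q-C(n+L).
$$
Substituting this into (11) proves (10). ∎

### Proof of Lemma 3

The case $r\ge n$ is trivial, so let $r<n$. Fix a small $\eta>0$ with $(1-\eta)^3(r+1)>\beta$, and then a large integer $K$. In this proof, $C$ depends only on $(n,q)$, and $C_\eta\ge1$ may also depend on $\eta$. Terms $o(1)$ refer to $\delta\to0$ with $\eta$ and $K$ fixed. Put
$$
J=\lfloor(1-\eta)\log(1/\delta)/\log K\rfloor .
$$

Let $b$ consist of the first $q$ columns of $D$, and let $b_i=K^{-i}\lfloor K^ib\rfloor$ entrywise. The columns $d_{il}$ of the digit $d_i=K^i(b_{i+1}-b_i)$ lie in $\mathcal G=\{0,1/K,\dots,1-1/K\}^n$. With a further independent standard Gaussian vector $N'$, define
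$$
F=Dz/\delta+N,\qquad G=Dz+K\delta N',\qquad O_i=(M,A,z,G,b_i).
$$
The variables $O_i$ generate an increasing sequence of $\sigma$-fields. Let $f_i=f_i(\cdot\mid O_i)$ be the conditional density of $F$ given $O_i$. It is a mixture of Gaussian densities with identity covariance.

*Step 1: most digits barely change $f_i$.* By the chain rule,
$$
\sum_{i<J}\mathsf I(d_i;F\mid O_i)\le\mathsf h(F-G/\delta)-\mathsf h(N)=\tfrac n2\log(1+K^2).
$$
Put $\epsilon_i=\mathbb E\|f_{i+1}-f_i\|_1$. Pinsker's inequality gives $J^{-1}\sum_{i<J}\epsilon_i\to0$.

*Step 2: moving the query constrains the next digit.* Fix $i<J$ and $l\le q$, and let $e_l$ be the $l$th coordinate vector. With $\tau=\delta K^i\le\delta^\eta$, put
$$
z'=z+\tau e_l,\qquad G'=G+\tau b_ie_l,\qquad F'=F+K^ib_{i+1}e_l .
$$
Given $(A,D,z')$, the means of $G'$ and $F'$ differ from $Dz'$ and $Dz'/\delta$ by at most $\sqrt n/K$ standard deviations. Translation is continuous in $L^1$. Hence the laws of $(A,D,z',G',F')$ and $(A,D,z,G,F)$ are within $C/K+o(1)$ in total variation, uniformly in $i$.

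Redrawing $F$ from $f_i(\cdot\mid O_i)$ changes the law of $(O_i,d_i,F)$ by $\epsilon_i$ in $L^1$. Let $O_i'=(M,A,z',G',b_i)$. By the triangle inequality, redrawing $F'$ from $f_i(\cdot\mid O_i')$ changes the law of $(O_i',d_i,F')$ by at most $\epsilon_i+C/K+o(1)$.

Now $O_i'$ is a bijective function of $O_i$, and the density of $F'$ given $(O_i,d_i)$ is $f_{i+1}(\cdot-K^ib_ie_l-d_{il})$. So the $O_i$-measurable density $\tilde f_{il}=f_i(\cdot+K^ib_ie_l\mid O_i')$ satisfies
$$
\mathbb E\|f_i(\cdot-d_{il})-\tilde f_{il}\|_1\le2\epsilon_i+C/K+o(1).
$$
Define the $O_i$-measurable set
$$
\mathcal Z_{il}=\{h\in\mathcal G:\ \|f_i(\cdot-h)-\tilde f_{il}\|_1\le K^{\eta-1}\}.
$$
Call level $i$ *exceptional* if $d_{il}\notin\mathcal Z_{il}$ for some $l$. Applying Markov's inequality twice gives
$$
\mathbb P(\text{more than }\eta J\text{ levels are exceptional})\le CK^{-\eta}/\eta+o(1). \tag{12}
$$

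*Step 3: high rank leaves few digits.* Let
$$
g_i=\mathbb E(N\mid O_i,F)=-\nabla\log f_i(F),\qquad\Lambda_i=\mathbb E(g_ig_i^\top\mid O_i)\preceq I .
$$
Call level $i$ *rich* if $\Lambda_i$ has at least $r+1$ eigenvalues that are at least $\eta$. In that case, let $\mathcal V$ be the span of $r+1$ corresponding eigenvectors.

For a unit vector $h\in\mathcal V$, the conditional second moment of $h^\top g_i$ is at least $\eta$, and its conditional fourth moment is at most $3$. Hölder's inequality gives
$$
\|\partial_hf_i\|_1=\mathbb E(|h^\top g_i|\mid O_i)\ge(\eta^3/3)^{1/2}=:2c_\eta .
$$
Since $f_i$ is a Gaussian mixture, $\|\partial_hf_i\|_1\le1$ and $\|\partial_h^2f_i\|_1\le2$ for every unit vector $h$. Taylor's formula then yields
$$
\|f_i(\cdot-h)-f_i\|_1\ge c_\eta|h|\qquad\text{for }h\in\mathcal V,\ |h|\le c_\eta .
$$

Any two points $h,h'$ of $\mathcal Z_{il}+[0,1/K)^n$ satisfy $\|f_i(\cdot-h)-f_i(\cdot-h')\|_1\le CK^{\eta-1}$. If also $h-h'\in\mathcal V$ and $|h-h'|\le c_\eta$, then $|h-h'|\le C_\eta K^{\eta-1}$. Each slice of this set parallel to $\mathcal V$ is therefore covered by $C_\eta$ sets of diameter $C_\eta K^{\eta-1}$. By Fubini's theorem, at a rich level,
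$$
|\mathcal Z_{il}|/K^n\le C_\eta K^{-(1-\eta)(r+1)}. \tag{13}
$$

*Step 4: some level is not rich.* Consider the event that all levels $i<J$ are rich and at most $\eta J$ of them are exceptional. Fix $(A,z,G)$, and restrict $b$ to a bounded set.

For each value of $(M,b_0)$ and each choice of exceptional levels, apply (13) successively to the other digits. Then sum over these choices. On the event, $b$ lies in a set determined by $(A,z,G)$ whose Lebesgue measure is
$$
O\Big(\delta^{-\beta q}\,(2C_\eta^q)^J\,K^{-q(1-\eta)^2(r+1)J}\Big).
$$
This tends to zero for every sufficiently large $K$, because $(1-\eta)^3(r+1)>\beta$.

The law of $(A,b,z,Dz)$ is absolutely continuous, since the last coordinate of $z$ is almost surely nonzero. The law of $(A,b,z,G)$ converges to it in total variation, because $G$ is obtained by adding vanishing Gaussian noise. By tightness and absolute continuity, the event has probability $o(1)$.

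*Step 5: stopping.* Let $\iota$ be the first level $i<J$ that is not rich, and put $\iota=J$ if there is none. By (12) and Step 4, $\mathbb P(\iota=J)\le CK^{-\eta}/\eta+o(1)$. Since $\iota$ is a stopping time for $(O_i)$, Jensen's inequality gives
$$
\mathbb E|\mathbb E(N\mid M,A,z,F)|^2\le\mathbb E|g_\iota|^2=\mathbb E\operatorname{tr}\Lambda_\iota\le r+n\eta+n\,\mathbb P(\iota=J).
$$
Let $\delta\to0$, then $K\to\infty$, and then $\eta\to0$. ∎

### Proof of Theorem 4

Since $2\mathcal I\le n$, we may assume that $r=\lfloor\beta\rfloor<n$. Put $\delta=\sqrt a$ and $\omega=\sqrt{a/\alpha}\,v=(\gamma,z)\in\mathbb R^n\times\mathbb R^k$. Under $\Pi_a$, the vector $\omega$ has a continuous, compactly supported density $\pi$ that does not depend on $a$.

Write $X=[A,D]$ and $N=-X\omega/\delta$. Then $N$ is standard Gaussian, $s=(|N|^2-n)/2$, and
$$
\gamma=-A^{-1}(Dz+\delta N).
$$
Thus $(M,\alpha,v)$ is a function of $O=(M,A,z,Dz+\delta N)$, and it suffices to bound $\mathbb E\{\mathbb E(s\mid O)^2\}$.

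Change variables from $\gamma$ to $N$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^{n\times p}$. The density of $(X,z,N)$ is
$$
\pi(\omega)\,|\omega|^n\,|\det A|^{-1}\varphi(X)\,e^{-(1-\alpha)|N|^2/2}.
$$
As $\delta\to0$, it converges locally uniformly on $\{\det A\ne0\}$ to a function of $(X,z)$ times $e^{-|N|^2/2}$.

The laws are tight on this open set. Indeed, the covariance of a row of $A$ lies between $(|z|^2/|\omega|^2)I$ and $I$, and $|z|/|\omega|$ has a fixed law on $(0,1]$. The laws therefore converge in total variation. Under the limit, $(X,z)$ is absolutely continuous and $N$ is an independent standard Gaussian vector.

Passing to the limit law changes $\mathbb E\{\mathbb E(s\mid O)^2\}$ by $o(1)$, uniformly in $M$. To see this, let $\bar s$ be $s$ truncated at $\pm T$. The $L^2$ error of truncation is the same under both laws and vanishes as $T\to\infty$. For fixed $T$, the quantity
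$$
\mathbb E\{\mathbb E(\bar s\mid O)^2\}=\sup_{|g|\le T}\mathbb E\{2g(O)\bar s-g(O)^2\}
$$
is uniformly continuous in total variation.

Under the limit law, apply Lemma 2 with $R=Dz/\delta$ and $\mathcal S=(M,A,z)$. Choose $\beta'\in(\beta,r+1)$. For small $\delta$, we have $2^B\le(\delta\sqrt t)^{-\beta'q}$ for all $t\le1$. Along any sequence of messages, Lemma 3 therefore gives $\limsup j(t)\le r$ for each $t\in(0,1]$. Since $j(t)\le n$, Fatou's lemma yields
$$
\limsup\mathcal I\le\int_0^1tr\,dt=r/2 .\qquad ∎
$$
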